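# Sharp Query Thresholds for Detecting and Finding a Hidden Community

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden community is a set of $k$ out of $n$ individuals whose mutual interactions follow a law $P$, while every other pair follows a law $Q$. We study a learner that pays for each pair it inspects and chooses the pairs adaptively. Rácz and Schiffer determined the cost of detecting and of finding a planted clique in this model up to logarithmic factors. They asked for tight bounds, and for an extension to dense subgraphs. We determine these costs together with their leading constants. For fixed $P,Q$ and $k=o(n)$, detection switches from impossible to possible at $2(n/k)^2\ln^2(n/k)/\mathrm{KL}(P\|Q)^2$ queries, so adaptivity does not even improve the constant. The best earlier lower bound had the $\chi^2$ divergence in place of $\mathrm{KL}$. Finding the community costs a further $n\ln k/\mathrm{KL}(Q\|P)$ queries when this divergence is finite. Finding a planted clique costs $2(n/k)^2\log_2^2(n/k)+2n+\frac k2\log_2 n$ queries in total. Our main tool is a pathwise bound on the posterior that holds for every adaptive strategy.

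## 1 Introduction

Many learning tasks come down to locating a small group whose members are unusually compatible with one another, such as proteins that bind or users who would make good matches. Classical theory assumes that all pairwise data are available at the outset. In practice, each pair may require an experiment or a request for feedback. The learner then wants to inspect few pairs, and it can use past answers to choose the next one.

How much this freedom is worth is a delicate question. Once a few members of the group are known, it is worth a great deal, since anyone else can be compared with them and dismissed after a few disappointing answers. Before that point, one may still hope to profit from weak clues, for instance by concentrating on neighborhoods that look dense. Ruling this out is difficult. The learner's information depends on how often it has queried inside the group, and that frequency depends on its information.

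In this paper we compute the exact first-order cost of both stages. Section 2 describes the model and earlier work. Section 3 shows that, below an explicit threshold, no strategy can tell whether a community exists. It also gives a lower bound for identifying all members. Section 4 presents an algorithm that meets both bounds, constants included. This answers the first two open questions of Rácz and Schiffer [14] for $k=o(n)$. As a consequence, we also obtain the largest number of within-community pairs that can be uncovered on a budget comparable to the threshold. Proofs are in the appendices.

## 2 Preliminaries

The individuals are the vertices $[n]=\{1,\dots,n\}$, and each unordered pair $e$ carries a value $X_e$. Under the null model $\mathbb P_0$, the values are independent with law $Q$. Under the planted model $\mathbb P_1$, a set $S$ of $k$ *members* is drawn uniformly. Given $S$, the values are independent, with law $P$ if $e\subseteq S$ and law $Q$ otherwise.

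The laws $P\ne Q$ are fixed. We assume that $L=dP/dQ$ exists and that $\mathbb E_QL^{r_0}<\infty$ for some $r_0>1$. This covers:

- the *planted clique*, where $P=\mathrm{Ber}(1)$ and $Q=\mathrm{Ber}(1/2)$;
- the *planted dense subgraph*, where $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$ with $0<q<p<1$;
- the *Gaussian submatrix*, where $P$ is a shift of $Q=\mathcal N(0,1)$.

The learner knows $n,k,P,Q$ and has no computational restriction. In round $t=1,\dots,T$:

1. The learner picks a new pair $e_t$, based on past answers and its own randomness.
2. The value $X_{e_t}$ is revealed.

A query is *inner*, *crossing* or *outer* according to whether two, one or none of its ends are in $S$. In *detection*, the learner must decide between $\mathbb P_0$ and $\mathbb P_1$, and its *risk* is the sum of the two error probabilities. In *recovery*, it must output $S$ under $\mathbb P_1$.

We write
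$$K=\frac nk,\qquad \rho=\frac1K,\qquad \ell=\ln K,\qquad D=\mathrm{KL}(P\|Q),\qquad \bar D=\mathrm{KL}(Q\|P).$$
Throughout, $K\to\infty$, and *w.h.p.* means with probability $1-o(1)$. The two thresholds are
$$T^*=\frac{2K^2\ell^2}{D^2},\qquad\quad
T^{\rm rec}=T^*+\begin{cases} n\ln k/\bar D&\text{if }\bar D<\infty,\\[2pt] 2n+\frac k2\log_2n&\text{for the planted clique.}\end{cases}$$

**Related work.** Feige et al. [3] studied cliques of a random graph under adaptive pair queries. For the planted clique, Rácz and Schiffer [14] proved that detection needs $\Omega(K^2)$ queries and recovery needs $\Omega(K^2+n)$. Their upper bounds are $(2+\varepsilon)K^2\log_2^2n$ for detection, plus $(1+\varepsilon)n\log_2n$ for recovery. Rashtchian et al. [15] derive lower bounds of this kind from communication complexity.

The closest work is by Huleihel, Mazumdar and Pal [8], who treat detection for Bernoulli laws. Their upper bound amounts to $(1+\varepsilon)T^*$, and their lower bound has the same form with $\chi^2(P\|Q)$ in place of $D$. We therefore do not claim as new the order of the detection threshold for fixed $p,q$. Nor do we claim its value for the clique, where $\chi^2$ equals $\mathrm{KL}$ measured in bits. In general, the gap between their bounds is unbounded as $(p,q)$ varies, and it exceeds a factor of $100$ at $(1/2,1/100)$. Theorem 1 closes this gap, by a proof that uses no result of [8]. We know of no earlier tight bound for recovery over the whole range of $k$.

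When all pairs are observed, sharp thresholds are known [1, 2, 6]. The term $n\ln k/\bar D$ has a counterpart in the sequential recovery of sparse vectors [11]. Other planted subgraphs are considered in [7], computationally bounded learners in [12, 13], and the goal of querying many within-community pairs in [4].

## 3 Limitations of Adaptive Learners

Our main result says that a learner below $T^*$ does no better than guessing.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and consider any learner making $T\le(1-\varepsilon)T^*$ queries.*

*(a) Its detection risk is at least $1-o(1)$.*

*(b) Under $\mathbb P_1$, w.h.p. at most $\ell^3$ of its queries are inner, and at most $T\ell/K$ are not outer.*

*(c) If it names a vertex at the end, then under $\mathbb P_1$ this vertex is w.h.p. not a member.*

The value of $T^*$ has a simple explanation. An inner query supplies $D$ nats of evidence on average, and locating a member costs $\ell$ nats. So the inner queries should contain a graph with $\ell/D$ edges per vertex. The smallest such graph is complete and has about $2\ell^2/D^2$ edges. A blind query is inner with probability about $K^{-2}$, which leads to $T^*$.

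This explanation is not a proof, because adaptive queries are not blind. Corollary 2 below shows that shortly after time $T^*$ almost every query can be inner. Moreover, the number of inner queries need not concentrate even for a fixed design, as a union of $K$ large stars shows.

We proceed by keeping only the posterior weight of those sets $S$ whose inner queries still form a sparse graph. The weight of the event $A\subseteq S$ is then a supermartingale under $\mathbb P_0$. Its increments are controlled by the weights of larger sets at earlier times. Iterating this relation gives a sum over chains of queries that run backward in time. We bound that sum by giving each chain a short code, from which most of its queries can be recognized *before they are answered*. This removes the bias due to adaptivity. The resulting posterior bound shows, in turn, that the inner queries stay sparse.

For recovery, there is a separate requirement on each type of query, and these requirements add up.

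**Theorem 2.** *Let $k\to\infty$, and suppose that $\bar D<\infty$ or that the model is the planted clique. For fixed $\varepsilon\in(0,1)$, a learner making at most $(1-\varepsilon)T^{\rm rec}$ queries outputs $S$ with probability $o(1)$.*

## 4 An Optimal Algorithm

Our algorithm, CORES (COhesive Representatives and Early-stopped Screening), pays once for a few members and then compares everyone else with them. This outline follows [14]. The optimal constants come from the test used in Phase I and from the way Phase III stops and shares its comparisons.

Fix $\varepsilon\in(0,1)$, and let $m=\lceil C\ln n\rceil$ for a large constant $C=C(P,Q)$. Take disjoint vertex sets $B_1,B_2,B_3$ with
$$|B_1|=\lfloor 2(1+\varepsilon/3)K\ell/D\rfloor,\qquad |B_2|=|B_3|=\lceil 2mK\rceil,$$
and let $U$ contain the remaining vertices.

The *score* of a set of queried pairs is the product of $L(X_e)$ over these pairs. Also fix a measurable set $E$ with $P(E)>Q(E)$. To classify a vertex by the *vote* of a vertex set, we query it against the whole set. We declare it a member if the fraction of answers in $E$ exceeds $(P(E)+Q(E))/2$.

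**Phase I (representatives).** Query all pairs in $B_1$, and put $s_0=\lfloor\rho|B_1|-\ell^{2/3}\rfloor$. Call an $s_0$-subset of $B_1$ *cohesive* if, for each nonempty subset $I$ of it, its pairs meeting $I$ have score at least $K^{(1+\varepsilon/6)|I|}$. If no set is cohesive, report the null model. Otherwise report the planted model, and let $C_1$ be a cohesive set.

**Phase II (reference set).** Query each $v\in B_2$ against $C_1$, and put $v$ in $C_2$ if the score of these queries is at least $K^{3/2}$. Classify $B_3$ by the vote of $C_2$. Let $C_3$ consist of $m$ vertices of $B_3$ declared to be members.

**Phase III (screening).** If $\bar D<\infty$, query each $v\in U$ against the vertices of $C_3$ in turn. Discard $v$ as soon as its running score is at most $k^{-1-\varepsilon}$.

For the clique, proceed instead as follows.

1. Query each $v\in U$ against up to $\lceil2\log_2K\rceil$ vertices of $C_3$, and discard it at the first non-edge.
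2. If $k\le\sqrt n$, continue this test through all of $C_3$ and end the phase.
3. Otherwise, split the survivors at random into groups of size $g$ or $g+1$, where $g=\lceil(1+\varepsilon)\log_2n\rceil$. Query all pairs within each group.
4. While two survivors are joined by an observed non-edge, query both against all of $C_3$, and discard those with a non-edge to $C_3$.

In both cases, the survivors are declared members.

**Phase IV (leftovers).** Classify $B_1\cup B_2$ by the vote of $m$ survivors.

**Theorem 3.** *If $k\ge(2+\varepsilon)\ell/D$, Phase I makes at most $(1+\varepsilon)T^*$ nonadaptive queries and has risk $o(1)$. Under $\mathbb P_1$, w.h.p. $C_1\subseteq S$.*

**Theorem 4.** *Let $k/\ln n\to\infty$, and suppose that $\bar D<\infty$ or that the model is the planted clique. Then w.h.p. CORES outputs $S$ after at most $(1+\varepsilon+o(1))T^{\rm rec}$ queries.*

For the problem posed in [14], we obtain the following.

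**Corollary 1.** *Let $(2+\varepsilon_0)\log_2n\le k=o(n)$ for a constant $\varepsilon_0>0$. The best probability of finding a planted $k$-clique jumps from $o(1)$ to $1-o(1)$ at*
$$(1+o(1))\left(\frac{2n^2}{k^2}\log_2^2\frac nk+2n+\frac k2\log_2n\right)\quad\text{queries.}$$

**Remark 1.** Each term dominates somewhere. The first does so for $k\ll\sqrt n\log n$, the third for $k\gg n/\log n$, and the second in between. The factor $1/2$ in the third term arises because one inner query tests two candidates.

We can also treat inner queries as matches to be collected.

**Corollary 2.** *Let $T=\lfloor cT^*\rfloor$ for a constant $c>0$, and let $k/(K\ell)\to\infty$. The largest expected number of inner queries that a learner can make in $T$ rounds is $\max\{T-T^*,0\}+o(T)$.*

## 5 Conclusions and Open Problems

We have determined the query thresholds for detecting a hidden community (Theorems 1 and 3) and for recovering it (Theorems 2 and 4). To first order, the best way to detect is to inspect all pairs in a fixed sample. Adaptivity becomes useful only after that sample has exposed some members.

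The following questions remain open:

i. What are the thresholds when $P$ and $Q$ vary polynomially with $n$? Our argument loses a factor $K^{o(1)}$ per vertex, and this loss would become polynomial.

ii. What is the leading constant when all individuals are partitioned into $K$ communities?

iii. What is the recovery threshold for general laws with $\bar D=\infty$?

## A Ancillary Lemmas

### A.1 Conventions

This appendix prepares the proof of Theorem 1, so $T\le(1-\varepsilon)T^*$ and $K$ is large. All estimates are uniform over learners. We may therefore condition on the learner's randomness, so that $e_t$ is a function of the first $t-1$ answers.

Both models are invariant under relabeling, so we may assume that vertices are first used in the order $1,2,\dots$. Every vertex queried or named then lies in $[N]$, where $N=\min\{n,\lceil2T^*\rceil+1\}\le K^{2+o(1)}$.

**Truncation.** Let $M=e^{\sqrt\ell}=K^{o(1)}$ and
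$$w=L\,\mathbf 1\{L\le M-1\}+P(L>M-1).$$
This is a probability density with respect to $Q$, bounded by $M$. The law it defines is within total variation distance
$$P(L>M-1)\le (M-1)^{1-r_0}\,\mathbb E_QL^{r_0}=o(\ell^{-3})$$
of $P$. Hence the answers to the first $\ell^3$ inner queries under the two laws can be coupled to agree w.h.p. If Theorem 1(b) holds for the truncated law, the two runs coincide w.h.p. It thus suffices to prove Theorem 1 for the truncated law, which replaces $P$ in this appendix and in Section B.1. The number $D$ is unchanged.

**Parameters.** Put $d=(1-\varepsilon/5)\ell/D$ and $\Delta=\lceil K\ell^3\rceil$, so that $T\le\Delta^2$. We have $(r-1)^{-1}\ln\mathbb E_QL^r\to D$ as $r\downarrow1$. For fixed $r\in(1,r_0]$, dominated convergence gives $\mathbb E_Qw^r\to\mathbb E_QL^r$. We can therefore fix $r\in(1,2]$ such that, for large $K$,
$$(\mathbb E_Qw^r)^d\le K^{r-1-2\gamma},\qquad\text{where }\gamma=(r-1)\varepsilon/12.\tag{1}$$

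**Graphs of queries.** We identify a graph with its set of pairs. A graph is *sparse* if it has at most $\ell^3$ edges and every subgraph on $v$ vertices has at most $dv$ edges. Subgraphs of sparse graphs are sparse.

A query has *port* $i$ at its end $u$ if it is the $i$-th query containing $u$. A query is *tame* if both its ports are at most $\Delta$, and a set of queries is tame if each of them is.

Let $G_t=\{e_1,\dots,e_t\}$. For $A\subseteq B$, let $G_t(B|A)$ be the set of queries in $G_t$ that are contained in $B$ but not contained in $A$. Write $w(H)=\prod_{e\in H}w(X_e)$ and $w_t(A)=w(G_t(A|\emptyset))$.

### A.2 A recursion for posterior weights

For $A\subseteq[N]$ and a sparse graph $F$ on $A$, define
$$V_t(A,F)=\mathbb E_S\Big[\mathbf 1\{A\subseteq S\}\;w(G_t(S|A))\;\mathbf 1\{F\cup G_t(S|A)\text{ is sparse},\ G_t(S|A)\text{ is tame}\}\Big].$$
Here the queries and answers are held fixed, and $S$ is a uniform $k$-set. Note that $V_0(A,F)\le\rho^{|A|}$.

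Given $t$, put $A'=A\cup e_t$ and $H'=G_t(A'|A)$. If $A'\neq A$, $H'$ is tame and $F\cup H'$ is sparse, let
$$c_t(A,F)=w(H'\setminus\{e_t\})\;V_{t-1}(A',F\cup H').\tag{2}$$
Otherwise let $c_t(A,F)=0$. This quantity depends only on the first $t-1$ answers.

**Lemma 1.** *Let $\Gamma=2\ell^4M$. With $\mathbb P_0$-probability at least $1-1/(2K)$, for all $t$ and all $(A,F)$ with $|A|\le3\ell^3$,*
$$V_t(A,F)\le(1+\Gamma\rho)\rho^{|A|}+\Gamma\Big(\sum_{\tau\le t}c_\tau(A,F)^r\Big)^{1/r}.$$

**Proof.** Fix $(A,F)$ and drop it from the notation. We first show that
$$V_t-V_{t-1}\le c_t\,(w(X_{e_t})-1).\tag{3}$$
If $e_t\subseteq A$, both sides vanish. Otherwise, only the terms with $S\supseteq A'$ change. The last indicator in $V_t$, call it $I_t(S)$, is nonincreasing in $t$. So (3) holds with coefficient
$$\mathbb E_S\big[\mathbf 1\{A'\subseteq S\}\,w(G_{t-1}(S|A))\,I_t(S)\big].$$
Since $G_t(S|A)$ is the disjoint union of $H'$ and $G_{t-1}(S|A')$, this coefficient equals $c_t$. The same expression shows that $c_t\le M^{\ell^3}$.

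Under $\mathbb P_0$, the variable $w(X_{e_t})\in[0,M]$ has conditional mean $1$. Hoeffding's lemma and Ville's maximal inequality give, for each fixed $s>0$,
$$\mathbb P_0\Big(\exists t:\ \sum_{\tau\le t}c_\tau(w(X_{e_\tau})-1)\ge\ell^4Ms,\ \ \sum_{\tau\le t}c_\tau^2\le s^2\Big)\le e^{-2\ell^8}.$$
Apply this to $s=2^i\rho^{|A|+1}$, for $i=0,1,\dots$, until $s$ exceeds $\sqrt T M^{\ell^3}$. There are $O(\ell^4)$ such values and $e^{O(\ell^6)}$ pairs $(A,F)$. Outside an event of probability at most $1/(2K)$, we get
$$V_t\le\rho^{|A|}+\ell^4M\max\Big\{\rho^{|A|+1},\,2\big(\textstyle\sum_{\tau\le t}c_\tau^2\big)^{1/2}\Big\}$$
for all of them. As $r\le2$, the $2$-norm is at most the $r$-norm. ∎

### A.3 Counting chains

A *chain* from $A_0\subseteq[N]$ is a sequence of times $t_1>\dots>t_h$, with $h\ge1$, that has two properties:

- each set $A_i=A_{i-1}\cup e_{t_i}$ is strictly larger than $A_{i-1}$;
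- the graph $H=\bigcup_{i=1}^h G_{t_i}(A_i|A_{i-1})$ is sparse and tame.

The queries $e_{t_i}$ are its *links*, and $H^-$ denotes $H$ without the links. The vertices of $A_h\setminus A_0$ are *new*. The *size* $b$ of the chain is the number of new vertices, so $h\le b\le2\ell^3$. Its *weight* is $W=w(H^-)$.

**Lemma 2.** *Fix an integer $a$. With $\mathbb P_0$-probability at least $1-1/(2K)$, for every $A_0$ with $|A_0|\le a$ and every $b\ge1$,*
$$\sum_{\text{chains from }A_0\text{ of size }b}(\rho^bW)^r\le K^{-\gamma b}.$$

**Proof.** Let $R=\lceil\ell^{1/4}\rceil$, so that $M^R$ and $N^{1/R}$ are both $K^{o(1)}$. The $o(1)$ terms below are uniform in $b\le2\ell^3$.

*Small chains.* Let $b<R$. A link that adds one vertex has at most $(a+b)\Delta$ choices. A link that adds two has at most $T\le\Delta^2$. Hence there are at most $(2(a+b)\Delta)^b=K^{(1+o(1))b}$ chains. Every edge of $H$ has a new end, so $W\le M^{b(a+b)}=K^{o(1)b}$. The sum is therefore always at most $K^{(1-r+o(1))b}\le K^{-\gamma b}$.

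From now on, fix $A_0$ and $b\ge R$.

*Labels and partners.* Given a chain, label the vertices of $A_0$ first, in increasing order. Then label the new vertices in their order of entry into the sets $A_i$, breaking ties arbitrarily. Each new vertex $x$ enters through a link, and we call the other end of that link the *partner* of $x$. The definition of $H$ gives the following test.

> (∗) Let $e_t\subseteq A_h$, and let $x$ be its end with the larger label. Then $e_t\in H^-$ if and only if $x$ is new and the pair formed by $x$ and its partner is not in $G_t$.

*Anchors, seeds and parents.* Let $H_t=H\cap G_t$, viewed as a graph on $A_h$. Declare the vertices of $A_0$ to be *anchors*. Then go through $t=1,\dots,T$. Whenever a component of $H_t$ has at least $R$ vertices and no anchor yet, make one of its vertices an anchor. The components treated in this way are disjoint, so at most $b/R$ new vertices become anchors.

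Each component of $H$ that is left without an anchor contains a link. Call the earliest query of such a component a *seed*.

With these choices fixed, say that a vertex is *reached* at time $t$ if its component in $H_t$ contains an anchor or a seed. Anchors are reached at time $0$, and every vertex is reached by time $T$.

Suppose $x$ is neither an anchor nor an end of a seed, and is first reached at time $t$. Take a shortest path in $H_t$ from $x$ to the set of vertices reached before time $t$. The next vertex on this path is the *parent* of $x$. The parent relation has no cycles.

*The code.* For each new label, record the label of its partner and one of the following:

1. for an anchor, its name in $[N]$;
2. for the end of a seed with the smaller name, the time of the seed;
3. for the other end of a seed, the label of the first end;
4. for any other vertex, the label of its parent and the port, at the parent, of the query joining them.

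Given the transcript, this code determines all vertices and links, and hence the chain.

Let $\mathcal C$ be the set of all lists of this form with at most $b/R$ entries of type 1, equally many entries of types 2 and 3, and all ports at most $\Delta$. The set $\mathcal C$ does not depend on the transcript. Since $T\le\Delta^2$,
$$|\mathcal C|\le\big(4(a+b)^2\big)^bN^{b/R}\Delta^b=K^{(1+o(1))b}.$$

*An online decoder.* Each list in $\mathcal C$ defines a rule for selecting queries. The rule acts after $e_t$ is announced and before it is answered.

- It identifies as many labels with vertices as possible, starting from $A_0$ and repeatedly applying entries 1–4 to $e_1,\dots,e_t$.
- It selects $e_t$ if both ends have been identified and test (∗) succeeds. If the partner has not been identified, its pair with $x$ is treated as absent from $G_t$.
- It halts after $\lfloor d(a+b)\rfloor$ selections, or if two labels receive the same vertex.

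Let $Z$ be the product of $w(X_e)$ over the selected queries. Each selection precedes the corresponding answer, and $\mathbb E_Qw^r\ge1$. Therefore
$$\mathbb E_0Z^r\le(\mathbb E_Qw^r)^{d(a+b)}.\tag{4}$$

Now suppose that the list is the code of an actual chain. By induction along parents, the vertices identified at time $t$ are exactly those reached at time $t$. If $x$ is reached and its link is in $G_t$, then its partner is reached too. So test (∗) is always evaluated correctly. The limit on selections excludes nothing, because $|H|\le d(a+b)$. The selected queries are thus exactly those of $H^-$ whose ends are reached when the query is announced.

Consider any other query $e_t\in H^-$. Its component in $H_t$ has no anchor, so it has fewer than $R$ vertices, all new. Applying this to the last such query at a vertex shows that each new vertex lies on fewer than $R$ of them. Hence $W\le M^{Rb}Z$.

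*Conclusion.* By (1), (4) and $a=o(b)$, the sum in the statement has expectation at most
$$\rho^{rb}\,|\mathcal C|\,M^{rRb}\,K^{(r-1-2\gamma)(a+b)}\le K^{(-2\gamma+o(1))b}.$$
Apply Markov's inequality, and take a union bound over $b\ge R$ and the at most $(N+1)^a$ sets $A_0$. The total failure probability is at most $K^{-\gamma R/2}\le1/(2K)$. ∎

**Lemma 3.** *Fix an integer $a$, and let $\delta=K^{-\gamma/3}$. With $\mathbb P_0$-probability at least $1-1/K$,*
$$V_t(A,\emptyset)\le(1+\delta)\rho^{|A|}\quad\text{for all }t\le T\text{ and all }A\subseteq[N]\text{ with }|A|\le a.$$

**Proof.** Work on the events of Lemmas 1 and 2. Raising Lemma 1 to the power $r$ gives
$$V_t(A',F)^r\le8\Gamma^2\Big(\rho^{r|A'|}+\sum_{\tau\le t}c_\tau(A',F)^r\Big).$$
Substitute this repeatedly into (2), starting from $(A,\emptyset)$. The times strictly decrease, and all sets that arise have at most $a+2\ell^3\le3\ell^3$ vertices. The resulting terms are indexed by chains from $A$, so
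$$\sum_{\tau\le T}c_\tau(A,\emptyset)^r\le\rho^{r|A|}\sum_{\text{chains}}(8\Gamma^2)^b(\rho^bW)^r\le\rho^{r|A|}K^{-\gamma+o(1)}.$$
Insert this in Lemma 1, and use $r\le2$ and $\Gamma=K^{o(1)}$. ∎

### A.4 Tuples of regular queries

Fix an integer $j\ge1$, and put $\eta=1/(8j)$. Call a query *regular* if both its ports lie in $(K^{1-\eta},K\ell^{3/2}]$. Let $\mu=2(1-\varepsilon)\ell^2/D^2$, so that $T\rho^2\le\mu$.

**Lemma 4.** *Summing over all $j$-tuples $(f_1,\dots,f_j)$ of regular queries, and writing $A=f_1\cup\dots\cup f_j$,*
$$\mathbb E_0\sum\rho^{|A|}w_T(A)\le(1+o(1))\mu^j.$$

**Proof.** First omit the factor $w_T(A)$, and choose the queries one at a time. The choices that add two vertices contribute a factor of at most $T\rho^2\le\mu$. Those that add one vertex contribute at most $2jK\ell^{3/2}\rho$, and those that add none at most $2j^2$. Thus
$$\sum\rho^{|A|}\le(\mu+2j\ell^{3/2}+2j^2)^j=(1+o(1))\mu^j.$$

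We restore $w_T(A)$ by the standard counting argument for the cut norm [10]. The set $U_0$ of ends of regular queries has size at most $u_0=2T^*/K^{1-\eta}=K^{1+\eta+o(1)}$.

Let $\Xi$ be the symmetric matrix with entry $w(X_e)-1$ on queried pairs and $0$ elsewhere. Define $\Xi'$ in the same way using only regular queries. For fixed $I,I'\subseteq[N]$, the sum of either matrix over $I\times I'$ is a sum of $T$ martingale differences bounded by $2M$. Let $\kappa$ be the maximum of these sums over $|I|,|I'|\le u_0$. Azuma's inequality and a union bound give
$$\mathbb E_0\kappa=O\big(M\sqrt{T^*u_0\ln N}\big)\le K^{3/2+\eta/2+o(1)}.$$

Group the tuples by the edge-labeled graph they form, up to isomorphism. There are $O(1)$ such shapes. Up to a constant symmetry factor, a shape on $v\le2j$ vertices contributes
$$\rho^v\sum_{\phi:[v]\to U_0}\ \prod_{x<y}\Phi^{xy}_{\phi(x)\phi(y)}.$$
Here $\Phi^{xy}=J'+\Xi'$ if $xy$ is an edge of the shape, and $\Phi^{xy}=J+\Xi$ otherwise. The matrices $J$ and $J'$ are the adjacency matrices of the complete graph and of the regular queries. All factors lie in $[0,M]$.

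Delete the terms $\Xi$ and $\Xi'$ one factor at a time. With the images of the other $v-2$ vertices fixed, the amount deleted is a bilinear form in $\Xi$ or $\Xi'$, evaluated at bounded nonnegative vectors supported on $U_0$. Such a form is maximized at scaled indicator vectors, so it is at most $M^{v^2}\kappa$. The expected total amount deleted is at most
$$v^2\rho^vu_0^{\,v-2}M^{v^2}\,\mathbb E_0\kappa\le K^{-1/2+\eta v+o(1)}=o(1).$$
What remains is the sum without $w_T(A)$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Fix $j$, let $\eta=1/(8j)$, and take $a=16j+1$ in Lemma 3. Let $\sigma$ be the first time at which the inequality of Lemma 3 fails for some $A$. Let $\theta$ be the first time at which the graph $G_t(S|\emptyset)$ of inner queries is not both sparse and tame. Each time is infinite if its event never occurs. Put $\nu=\min\{\sigma-1,\theta-1,T\}$. We will show that $\nu=T$ with probability close to $1$.

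**Change of measure.** Given $S$, the first $t$ answers have density $w_t(S)$ with respect to $\mathbb P_0$. For $A\subseteq S$, this density equals $w_t(A)\,w(G_t(S|A))$. So for every function $f\ge0$ of the first $t$ answers,
$$\mathbb E_1\big[f\,\mathbf 1\{A\subseteq S,\ t<\theta\}\big]\le\mathbb E_0\big[f\,w_t(A)\,V_t(A,\emptyset)\big].\tag{5}$$
Apply this to $f\,\mathbf 1\{t<\sigma\}$, and use that $w_t(A)$ is a $\mathbb P_0$-martingale. For $|A|\le a$ we get
$$\mathbb E_1\big[f\,\mathbf 1\{A\subseteq S,\ t\le\nu\}\big]\le(1+\delta)\,\rho^{|A|}\,\mathbb E_0\big[f\,w_T(A)\big].\tag{6}$$

**The queries up to time $\nu$.** To count configurations of a given kind inside $S$, let $f$ be the number of them that have vertex set $A$ and are completed at time $t$. Summing (6) over $A$ and $t$ gives four facts about the first $\nu$ rounds.

(i) The expected number of inner queries is at most $(1+\delta)\rho^2T=O(\ell^2)$. The expected number of non-outer queries is at most $2(1+\delta)\rho T$. So w.h.p. these numbers are at most $\ell^3-1$ and $T\ell/K$.

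(ii) At most $2T/x$ vertices ever lie on $x$ or more queries. The expected number of members that do so by time $\nu$ is therefore at most $2(1+\delta)\rho T/x$. Hence w.h.p. no member lies on $\Delta$ queries, and at most $\ell^{3/4}$ members lie on more than $K\ell^{3/2}$ queries.

(iii) Consider stars formed by $16j$ queries whose ports at a common center are at most $K^{1-\eta}$. There are at most $NK^{16j(1-\eta)}$ of them. The expected number inside $S$ is at most
$$2NK^{16j-2}\rho^{16j+1}M^{a^2}\le K^{-1+o(1)}.$$
So w.h.p. there is none.

(iv) Let $Y$ be the number of regular inner queries. Lemma 4 gives $\mathbb E_1Y^j\le(1+o(1))\mu^j$. Thus $Y\le(1+\varepsilon/2)\mu$, except with probability at most $(1+\varepsilon/2)^{-j}+o(1)$.

**The inner queries stay sparse.** Suppose that the conclusions of (i)–(iv) hold and that $\nu<T$. Take a subgraph of $G_{\nu+1}(S|\emptyset)$ on $v$ vertices.

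By (ii) and (iii), it contains at most $v(\ell^{3/4}+16j)$ nonregular queries from the first $\nu$ rounds. The number of its regular queries from these rounds is at most
$$\min\{v^2/2,\,Y\}\le v\sqrt{Y/2}\le v\,(1-\varepsilon/4)\,\ell/D.$$
Allowing one more edge for $e_{\nu+1}$, the total is at most $dv$ for large $K$.

By (i), $G_{\nu+1}(S|\emptyset)$ has at most $\ell^3$ edges, and by (ii) it is tame. Hence $\theta>\nu+1$. This forces $\sigma=\nu+1\le T$ and $\sigma<\theta$.

That last event is unlikely. Indeed, $V_\sigma(\emptyset,\emptyset)\le MV_{\sigma-1}(\emptyset,\emptyset)\le2M$. Summing (5) with $A=\emptyset$ and $f=\mathbf 1\{\sigma=t\}$, and using Lemma 3, we get
$$\mathbb P_1(\sigma\le T,\ \sigma<\theta)\le2M\,\mathbb P_0(\sigma\le T)\le2M/K=o(1).$$
Altogether,
$$\mathbb P_1(\nu<T)\le(1+\varepsilon/2)^{-j}+o(1).$$

**Conclusion.** For any event $\mathcal E$ determined by the answers, and any named vertex $\hat u$, inequality (6) at $t=T$ gives
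$$\mathbb P_1(\mathcal E)\le\mathbb P_1(\nu<T)+(1+\delta)\mathbb P_0(\mathcal E),\qquad \mathbb P_1(\hat u\in S)\le\mathbb P_1(\nu<T)+(1+\delta)\rho.$$
Since $j$ is arbitrary, these bounds prove (a) and (c), and fact (i) proves (b). ∎

### B.2 Proof of Theorem 2

We return to the original law $P$. We may assume that the learner is deterministic, makes exactly $T\le(1-\varepsilon)T^{\rm rec}$ queries, and outputs a $k$-set $\hat S$.

**Outer queries.** Let $T'=\lfloor(1-\varepsilon/2)T^*\rfloor$. If $T\le T'$, the claim follows from Theorem 1(c). Otherwise, by Theorem 1(b), the first $T'$ rounds w.h.p. contain $(1-o(1))T'$ outer queries.

**Comparison with sizes $k\pm1$.** For $A\subseteq[n]$, let $\Lambda_A$ be the product of $L(X_e)$ over the queries inside $A$. This is the density of the answers when $A$ is planted, so $\mathbb E_0\Lambda_A=1$. Hence
$$\mathbb E_1\Big[\mathbf 1\{\hat S=S\}\sum_{v\notin S}\frac{\Lambda_{S\cup\{v\}}}{\Lambda_S}\Big]\le\binom nk^{-1}\mathbb E_0\sum_{v\notin\hat S}\Lambda_{\hat S\cup\{v\}}\le\frac{\binom n{k+1}}{\binom nk}\le K.$$
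The same argument for the sets $S\setminus\{u\}$ gives the bound $\binom n{k-1}/\binom nk\le2/K$. By Markov's inequality, outside an event of probability $o(1)$, success implies
$$\sum_{v\notin S}\frac{\Lambda_{S\cup\{v\}}}{\Lambda_S}\le K\ln k,\qquad\sum_{u\in S}\frac{\Lambda_{S\setminus\{u\}}}{\Lambda_S}\le\frac{\ln n}K.\tag{7}$$
Also, given $S$, the answers to successive crossing queries can be read from a single i.i.d. sequence with law $Q$.

**The case $\bar D<\infty$.** By Jensen's inequality, the first bound in (7) gives
$$\sum_{v\notin S}\ln\frac{\Lambda_{S\cup\{v\}}}{\Lambda_S}\le(n-k)\ln\frac{K\ln k}{n-k}=-(1-o(1))\,n\ln k.$$
The left side is the sum of $\ln L$ over all crossing queries, which is the position of a random walk with drift $-\bar D$. By the strong law of large numbers, w.h.p. the walk does not fall this low in its first $(1-\varepsilon/2)n\ln k/\bar D$ steps. So success requires at least that many crossing queries.

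**The clique.** The ratio $\Lambda_{S\cup\{v\}}/\Lambda_S$ is at least $1$ unless a non-edge between $v$ and $S$ has been seen. Since $K\ln k=o(n)$, (7) requires $(1-o(1))n$ crossing non-edges. W.h.p. this takes at least $(2-\varepsilon)n$ crossing queries.

Next, $\Lambda_{S\setminus\{u\}}/\Lambda_S=2^{-d_u}$, where $d_u$ is the number of inner queries at $u$. By (7) and Jensen's inequality, the average of $d_u$ over $S$ is at least $\log_2(n/\ln n)$. So there are at least $(1-o(1))\frac k2\log_2n$ inner queries.

The three types of query are disjoint. In both cases, outside an event of probability $o(1)$, success implies $T\ge(1-\varepsilon/2-o(1))T^{\rm rec}$. This is false for large $n$. ∎

### B.3 Proof of Theorem 3

The assumption on $k$ ensures that $|B_1|\le n$. The number of queries is at most $(1+\varepsilon/3)^2T^*\le(1+\varepsilon)T^*$. By Chebyshev's inequality, $s=|S\cap B_1|$ satisfies $s_0\le s\le s_0+3\ell^{2/3}$ w.h.p. Condition on such an $S$.

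*A cohesive set exists.* Fix $s_0$ members of $B_1$ and a subset $I$ of $u$ of them. At least
$$u(s_0-1)/2=(1+\varepsilon/3-o(1))\,u\ell/D$$
of their pairs meet $I$. The values $\ln L$ on these pairs are independent with mean $D$. Since $\mathbb E_PL^{-1}\le1$, Chernoff's bound applies to the lower tail of their sum. So the score is below $K^{(1+\varepsilon/6)u}$ with probability at most $K^{-cu}$, for a constant $c>0$. The union bound $\sum_{u\ge1}s_0^uK^{-cu}$ is $o(1)$.

*Every cohesive set lies in $S$.* The number of $s_0$-subsets of $B_1$ with exactly $u\ge1$ nonmembers is at most
$$|B_1|^u\binom s{s_0-u}\le|B_1|^us^{\,s-s_0+u}=K^{(1+o(1))u}.$$
For each of them, the pairs meeting its nonmembers have a score of mean $1$. The set is therefore cohesive with probability at most $K^{-(1+\varepsilon/6)u}$. Summing over the sets and over $u$ gives $o(1)$.

Under $\mathbb P_0$, the same estimate with $u=s_0$ and at most $|B_1|^{s_0}$ sets shows that w.h.p. no set is cohesive. ∎

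### B.4 Proof of Theorem 4

The sets $B_i$ have total size $O(K\ln n)=o(n)$. W.h.p. each of $B_2,B_3$ contains $(2+o(1))m$ members, and $U$ contains $(1-o(1))k$ members. Given $S$, different phases use disjoint sets of pairs, and hence independent answers. Theorem 3 covers Phase I.

**Phases II and IV.** Since $s_0D\ge2\ell$, the law of large numbers shows that a member of $B_2$ enters $C_2$ with probability $1-o(1)$. By Markov's inequality, a nonmember enters with probability at most $K^{-3/2}$. So w.h.p. $C_2$ has $(2+o(1))m$ vertices, of which $o(m)$ are nonmembers.

Consider a vote by at least $m$ vertices, of which a fraction $1-o(1)$ are members. By Hoeffding's inequality, it errs with probability at most $n^{-2}$ when $C$ is large. Thus w.h.p. $B_3$ is classified correctly. The same holds for $B_1\cup B_2$ provided Phase III is correct. These two phases cost $O(K\ln^2n)=o(T^*+n)$ queries.

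**Phase III when $\bar D<\infty$.** For a member, the reciprocal of the running score is a nonnegative supermartingale. So a member is discarded with probability at most $k^{-1-\varepsilon}$. A nonmember survives with probability at most $k(\mathbb E_Q\sqrt L)^m\le n^{-2}$. The phase is therefore correct w.h.p.

We use the elementary renewal theorem [5, Ch. 3]: a random walk with i.i.d. integrable steps of mean $\bar D>0$ first exceeds $x$ after $(1+o(1))x/\bar D$ steps in expectation, as $x\to\infty$. Hence a nonmember costs at most $(1+\varepsilon+o(1))\ln k/\bar D$ queries in expectation. These costs are independent and bounded by $m$, so by Chebyshev's inequality their total is w.h.p. at most $(1+\varepsilon+o(1))n\ln k/\bar D$.

The members cost at most $km$ queries. This is $o(n\ln k)$, because $k\ln n/(n\ln k)\le(1+\ell)/K$.

**Phase III for the clique.** Members are never discarded, and w.h.p. every nonmember in $U$ has a non-edge to $C_3$. In Step 1, a nonmember costs at most $2$ queries in expectation and survives with probability at most $K^{-2}$. So w.h.p. this step costs at most $(2+o(1))n+O(k\ell)=(2+o(1))n$ queries and leaves $o(k)$ nonmembers.

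If $k\le\sqrt n$, Step 2 removes them all at a cost of $O(km)=o(n)$.

Otherwise, Step 3 costs at most $(1+o(1))kg/2$ queries. Let $\beta=o(1)$ bound the fraction of nonmembers among the survivors. A given group has at least $\varepsilon g/4$ nonmembers with probability at most $2^{g+1}\beta^{\varepsilon g/4}=o(1/n)$. So w.h.p. every group has at least $(1+\varepsilon/2)\log_2n$ members. By a union bound, w.h.p. every surviving nonmember then has an observed non-edge to a member of its group.

Step 4 therefore continues until no nonmember is left. Each iteration removes at least one nonmember and uses at most $2m$ queries. Its total cost is $o(k\log n)$.

Adding the costs of the four phases proves the theorem. ∎

### B.5 Proofs of the corollaries

**Corollary 1.** The lower bound is Theorem 2 with $D=\ln2$. For $k\ge\ln^2n$, the upper bound is Theorem 4, with the algorithm stopped if it exceeds its budget.

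For smaller $k$, we use [14, Theorem 2(b)]: if $k\ge(2+\varepsilon_0)\log_2n$, then for every $\varepsilon>0$ the clique can be found w.h.p. with $(2+\varepsilon)K^2\log_2^2n+(1+\varepsilon)n\log_2n$ queries. When $k<\ln^2n$, this number is $(1+\varepsilon/2+o(1))T^*$. ∎

**Corollary 2.** The upper bound follows from Theorem 1(b), applied to the first $\min\{T,\lfloor(1-\varepsilon)T^*\rfloor\}$ rounds for arbitrarily small $\varepsilon$.

For the lower bound, let $c>1+\varepsilon$ and run Phase I. Take $\lceil2K\sqrt T\rceil=o(n)$ fresh vertices, and query each against the vertices of $C_1$ in turn. Abandon a vertex if its running score drops below $1/\ell$. Keep it if it is never abandoned and its final score is at least $K^{3/2}$.

A member is abandoned with probability at most $1/\ell$, so it is kept with probability $1-o(1)$. A nonmember is kept with probability at most $K^{-3/2}$. It survives $i$ queries with probability at most $\sqrt\ell\,(\mathbb E_Q\sqrt L)^i$, so its expected cost is $O(\ln\ell)$.

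This screening thus has expected cost $O(K\sqrt T\ln\ell)=o(T)$. W.h.p. it keeps $(2+o(1))\sqrt T$ vertices, of which $o(\sqrt T)$ are nonmembers. These vertices span more than $T$ unqueried pairs, and all but $o(T)$ of those pairs are inner. Spending the remaining budget on them gives at least $T-(1+\varepsilon)T^*-o(T)$ inner queries w.h.p. Since $\varepsilon$ is arbitrary, the claim follows. ∎

The iteration of martingale bounds in Section A.2 is in the spirit of the polynomial concentration method of Kim and Vu [9], although we do not use their theorem.
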